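# AN $O(m^2\log m\,\log n\,\log n\kappa)$ EXPECTED ITERATION LARGE-STEP BARRIER FUNCTION ALGORITHM FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Tone's large-step logarithmic barrier algorithm (1989) takes $O(\sqrt nL)$ iterations, where $n$ is the number of variables and $L$ is the data length. We give a randomized large-step algorithm, based on a reweighted barrier and working in exact real arithmetic. If the program has an optimal solution, the algorithm finds exact primal and dual optimal solutions in an expected $O(m^2\log m\log n\log n\kappa)$ iterations. Here $m$ is the number of equations and $\kappa$ is the largest absolute entry of a simplex tableau of the constraint matrix. The bound does not depend on the right-hand side or the costs, and it is polylogarithmic in $n$.

**Keywords:** Linear programming, interior point algorithm, barrier function, circuit imbalance, random sampling, complexity

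## 1. Introduction

Building on Roos and Vial [11] and Ye [17], Tone [14] showed that a logarithmic barrier method with line searches and an adaptive parameter closes the duality gap to $2^{-L}$ in $O(\sqrt nL)$ iterations, given a suitable interior starting pair. Two lines of later work have improved this bound.

The first replaces $n$ by the rank $m$. Lee and Sidford [8] obtained $\tilde O(\sqrt mL)$ iterations, where $\tilde O$ hides powers of $\log n$. This count still grows with the length of the right-hand side $b$ and the costs $c$.

The second replaces $L$ by a condition number of the matrix $A$, following Tardos [13]. Vavasis and Ye [16] obtained $O(n^{3.5}\log n\bar\chi)$ iterations, where $\log n\bar\chi$ and $\log n\kappa$ have the same order. Dadush, Huiberts, Natura and Végh [4] obtained $O(n^{2.5}\log n\log n\bar\chi^*)$, where $\bar\chi^*$ is the infimum of $\bar\chi$ over column scalings. (See also [1] for bounds that depend on the instance.)

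The closest earlier work is that of Dadush, Natura and Végh [5], who reduce the problem to $O(mn)$ approximate linear programs. This gives $O(mn^{1.5}\log n\kappa)$ iterations, or $\tilde O(m^{1.5}n\log n\kappa)$ with the solver of [8]. Adding Clarkson's reduction [2] to $O(m\log n)$ programs with $O(m^2)$ columns gives $\tilde O(m^{4.5}\log n\kappa)$. Linear programming has also recently been shown by OpenAI to be strongly polynomial. That method is of a different kind, and its improved version [9] takes $O(n^{50})$ operations in our notation.

This paper proves an expected bound of $O(m^2\log m\log n\log n\kappa)$ iterations for programs that have an optimal solution. An iteration costs about as much as one of Tone's. For every $m$, the bound is polynomially smaller in $n$ than those of [4], [5] and [16]. It is smaller than $\tilde O(\sqrt mL)$ when $L$ exceeds $m^{1.5}\log n\kappa$ by a sufficient polylogarithmic factor. We do not improve the worst case measured by $L$ alone.

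The new ingredient is the update of the barrier parameter. We fit a dual point to a random sample of the constraints and move toward it, with no a priori limit on the reduction of the parameter. Such a step lowers the barrier function by a fixed amount in expectation, whatever the costs are (Lemmas 4 and 5).

The other ingredients are borrowed. The barrier is that of [8], written with an inscribed ellipsoid as in [12]. Sampling rows for least squares goes back to [6]. Variable fixing follows [13] and [5], and the perturbation argument adapts one of Dadush and Hähnle [3].

## 2. Problem and Barrier Functions

Consider the pair

$$\langle P\rangle\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad \langle D\rangle\quad \max\{b^Ty : s=c-A^Ty\ge0\}, \tag{2.1}$$

where $A$ is a real $(m,n)$ matrix with columns $a_j$. We identify a dual solution with its slack $s$. We assume that

(1) $\langle P\rangle$ and $\langle D\rangle$ are feasible, and

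(2) $A$ has rank $m$, with $1\le m<n$.

Interior points need not exist, and no starting point is given. Arithmetic and random sampling are exact. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. Inside $O(\cdot)$, $\log z$ means $\max(1,\ln z)$.

The *circuit imbalance* of $A$ is

$$\kappa=\max\{|(A_B^{-1}A)_{ij}| : B\text{ a basis},\ i,j\text{ arbitrary}\}\ \ge1. \tag{2.2}$$

A nonzero vector of a subspace is *elementary* if its support is minimal. To *contract* a nonzero column $j$ is to use one equation to eliminate $x_j$ from the objective and the other equations, and then to discard that equation and $x_j$. The dual solutions of the new problem are those of the old one with $s_j=0$, and the dual objective changes by a constant.

We use three standard facts (see [7], [10]).

(F1) If $h$ is elementary in the kernel or the row space of $A$ and $h_i\ne0$, then $\|h\|_\infty\le\kappa|h_i|$.

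(F2) If $z$ lies in a subspace and $z_i>0$, the subspace has an elementary vector $h$ with $h_i=1$ and $h_jz_j>0$ whenever $h_j\neq0$.

(F3) Row operations, contraction, and deletion of columns and redundant rows do not increase $\kappa$.

Fix optimal solutions $x^*$ and $s^*$, and put $p=\lceil\log_2n\rceil+3\ge4$. For a vector $u>0$ and a nonsingular $(m,m)$ matrix $Q$, let

$$r_j=\frac{Qa_j}{u_j},\qquad w_j=\|r_j\|^p. \tag{2.3}$$

Our barrier function is

$$f(u,Q)=(x^*)^Tu-\ln|\det Q|+\frac1p\sum_{j=1}^n w_j. \tag{2.4}$$

The iterates will have the form $u=tc-A^Ty$ with $t\ge0$. For $t>0$, the vector $u/t$ is an interior dual solution and $\mu=1/t$ is the barrier parameter. Since $(x^*)^Tu=t\,c^Tx^*-b^Ty$, changes in $f$ at fixed $t$ can be computed without knowing $x^*$. The last term of (2.4) has gradient $(-w_j/u_j)_j$ in $u$, as does a logarithmic barrier with weights $w_j$.

We also use

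$$K=\sum_j\|r_j\|^{p-2}r_jr_j^T,\qquad G=\sum_jw_jr_jr_j^T,\qquad g=Qb-\sum_jw_jr_j. \tag{2.5}$$

For a set $D$ of indices, we write $w(D)=\sum_{j\in D}w_j$.

## 3. Algorithm and Complexity

We first give an algorithm for problems with a nondegenerate primal optimal solution. The general problem will then be reduced to at most $2m$ of these.

Set

$$k=\lceil192\ln 8m\rceil,\qquad \zeta=2^{-18},\qquad \varepsilon=\zeta/p,\qquad \eta=\zeta^2/k, \tag{3.1}$$

and measure the length of a step $\tau s$ by the truncated sum

$$N(s,\tau)=\sum_jw_j\,\min\{\varepsilon,\ \tau|s_j|/u_j\}^2. \tag{3.2}$$

**[Algorithm B]**

Given $u>0$ and a nonsingular $Q$, repeat the following iteration.

Compute (2.3) and (2.5).

**If** $\frac12I\preceq K\preceq2I$ fails, **then** take the *scaling-step*. Find a unit vector $v$ with $v^TKv<\frac12$ or $v^TKv>2$. Put $\sigma=1$ in the first case and $\sigma=-1$ in the second, and set

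$$Q\leftarrow\Big(I+\big(\sqrt{1+\sigma/(2p)}-1\big)vv^T\Big)Q. \tag{3.3}$$

**Else if** $\|g\|>\zeta\sqrt\eta$, **then** take the *centering-step*

$$u\leftarrow u-\beta A^TQ^Tg/\|g\|. \tag{3.4}$$

Here $\beta=\zeta\sqrt\eta/(12p)$, or any step found by line search that keeps $u>0$ and gives no larger value of $f$.

**Else** take the *predictor-step*. Independently for each $j$, set $\hat w_j=w_j/\pi_j$ with probability $\pi_j=\min\{1,kw_j\}$, and $\hat w_j=0$ otherwise. Compute

$$\hat s=c-A^T\hat y,\qquad \hat y\in\arg\min_y\sum_j\hat w_j\Big(\frac{c_j-a_j^Ty}{u_j}\Big)^2, \tag{3.5}$$

$$\hat\tau=\sup\{\tau\ge0 : N(\hat s,\tau)\le\varepsilon^2\eta,\ \ \tau\hat s\ge-\varepsilon u\}. \tag{3.6}$$

If $\hat\tau<\infty$, set $u\leftarrow u+\hat\tau\hat s$. If $\hat\tau=\infty$, stop and return $(\hat x,\hat s)$, with $\hat x$ as defined below.

**end.**

Let $D=\{j:\hat\tau\hat s_j>\varepsilon u_j\}$, which is read as $\{j:\hat s_j>0\}$ when $\hat\tau=\infty$. Define

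$$h=\Big(\sum_{j\notin D}w_jr_jr_j^T\Big)^{-1}\Big(g+\sum_{j\in D}w_jr_j\Big),\qquad 
\hat x_j=\begin{cases}w_j(1+r_j^Th)/u_j,& j\notin D,\\ 0,& j\in D.\end{cases} \tag{3.7}$$

An iteration forms and factors a constant number of weighted normal matrices of order $m$. The vector $v$ is obtained by symmetric elimination on $K-\frac12I$ and $2I-K$, and $\hat\tau$ by sorting the breakpoints of (3.2). Without the optional line search, the cost is $O(nm^2+n\log n)$ operations.

We write $\Delta f$ for the change in $f$ in one iteration.

**[Lemma 1]**

If $B$ is a basis with $x^*_B>0$, then for all $u>0$ and nonsingular $Q$,

$$f(u,Q)\ \ge\ \underline f:=\ln|\det A_B|+\sum_{j\in B}\ln x_j^*. \tag{3.8}$$

*Proof.* Hadamard's inequality gives $|\det Q|\,|\det A_B|\le\prod_{j\in B}u_j\|r_j\|$. Hence

$$f\ge\ln|\det A_B|+\sum_{j\in B}(x_j^*u_j-\ln u_j)+\frac1p\sum_{j\in B}(w_j-\ln w_j).$$

Now use $z\ge\ln z$ with $z=x_j^*u_j$ and with $z=w_j$. Q.E.D.

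**[Lemma 2]**

In a scaling-step, $\Delta f\le-1/(16p)$.

*Proof.* See Appendix 1.

**[Lemma 3]**

If $\frac12I\preceq K\preceq2I$, then

$$\|r_j\|^2\le\tfrac32\ \text{ for all }j,\qquad \tfrac1{16}I\preceq G\preceq3I. \tag{3.9}$$

A centering-step keeps $u>0$ and gives $\Delta f\le-\zeta^2\eta/(24p)$.

*Proof.* See Appendix 2.

The next two lemmas are the core of the analysis. The first holds for every outcome of the sampling. It says that $f$ can rise only slightly, and that it falls if the step is long when measured with the unknown $s^*$. The second says that the step is long in this sense at least half of the time.

**[Lemma 4]**

In a predictor-step, $\hat x$ is well defined and feasible for $\langle P\rangle$. If $\hat\tau=\infty$, then $(\hat x,\hat s)$ is an optimal pair. Otherwise $u$ stays positive and

$$\Delta f\le2^{-14}\varepsilon\eta-\frac{N(s^*,\hat\tau)}{2\varepsilon}. \tag{3.10}$$

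*Proof.* See Appendix 3.

**[Lemma 5]**

In a predictor-step, with probability at least $\frac12$, either $\hat\tau=\infty$ or $N(s^*,\hat\tau)\ge2^{-11}\varepsilon^2\eta$.

*Proof.* See Appendix 4.

**[Lemma 6]**

Under the hypothesis of Lemma 1, Algorithm B started at $(u^0,Q^0)$ returns an optimal pair after an expected

$$O\big((f(u^0,Q^0)-\underline f+1)\log m\log n\big)$$

iterations.

*Proof.* By convention, let the final iteration lower $f$ by 1. By Lemmas 4 and 5, a predictor-step has conditional expected change at most

$$2^{-14}\varepsilon\eta-\tfrac12\,2^{-12}\varepsilon\eta=-2^{-14}\varepsilon\eta.$$

Together with Lemmas 2 and 3, this shows that every iteration lowers $f$ by at least $\delta=\zeta^2\eta/(24p)$ in conditional expectation.

Let $T$ be the number of iterations. Summing over the first $l$ iterations and using Lemma 1 gives

$$\delta\,\mathrm E\min(T,l)\le f(u^0,Q^0)-\underline f+1.$$

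Let $l\to\infty$, and note that $1/\delta=O(pk)$. Q.E.D.

For a general problem we perturb $b$ to obtain nondegeneracy. The solution of the perturbed problem then identifies a column that may be contracted.

**[Algorithm C]**

Given a parameter $\theta$, repeat the following round on the current data $A,b,c$.

1. If no equation remains, stop with $s=c$. Otherwise use row operations to make $A$ contain an identity matrix. If $b\ne0$, divide $b$ by $\|b\|_\infty$.

2. Draw $\xi$ with density proportional to $\exp(-\theta^4\|\xi\|_1)$, and set $\tilde b=b+\theta^{-3}Ae+\xi$.

3. Starting from $u^0=e/(3\theta^2)$ and $Q^0=I/(6\theta^3)$, apply Algorithm B to
$$\min\{c^Tx : Ax=\tilde b,\ e^Tx+x_0=3\theta^2,\ x\ge0,\ x_0\ge0\}. \tag{3.11}$$
The parameters of Algorithm B are set from the dimensions of (3.11). Let $(\tilde x,\tilde s)$ be its output without the coordinate 0.

4. If $b=0$, stop with $s=\tilde s$. Otherwise contract a nonzero column $j$ with $\tilde x_j\ge1/(2\theta)$.

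Return $s$, extended by zeros at the contracted indices.

**end.**

Call a round *regular* if

(a) $\tilde b=b+Av$ for some $v$ with $0\le v\le2\theta^{-3}e$, and

(b) some dual feasible basis $B$ of the current problem has $A_B^{-1}\tilde b\ge\theta^{-8}e$.

In Lemmas 7 and 8 we suppose that the current problem has an optimal solution and that $\theta\ge32n\kappa$. The numbers $m,n,\kappa$ refer to the original matrix. By (F3), they bound those of the current one.

**[Lemma 7]**

A round is regular with probability at least $1-2\theta^{-2}$. For each $\tilde b$ that makes it regular, Step 3 takes an expected $O(m\log m\log n\log\theta)$ iterations, and $(\tilde x,\tilde s)$ is an optimal pair for the data $A,\tilde b,c$.

*Proof.* See Appendix 5.

**[Lemma 8]**

In a regular round with $b\ne0$, an index $j$ as in Step 4 exists. For any such $j$, every dual optimal solution for the data $A,b,c$ has $s_j=0$.

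*Proof.* See Appendix 6.

These lemmas give the main result.

**[Theorem 1]**

Under assumptions (1) and (2), a randomized algorithm finds exact optimal solutions of $\langle P\rangle$ and $\langle D\rangle$ in an expected

$$O(m^2\log m\,\log n\,\log n\kappa)$$

iterations of Algorithm B, on problems with at most $m+1$ equations and $n+1$ variables. It does not need to know $\kappa$, and its output is always correct.

*Proof.* A *trial* with parameter $\theta$ consists of the following.

- Run Algorithm C to obtain $s$. Put $Z=\{j:s_j=0\}$.
- Run Algorithm C on the columns in $Z$, with redundant equations removed and costs $c'_j=\theta^{-j}$, to obtain $s'$. Put $Z'=\{j\in Z:s'_j=0\}$.
- Solve $Ax=b$ with $x$ supported on $Z'$, and test whether $(x,s)$ is feasible and complementary.

The trial is abandoned if a step cannot be executed, or if the number of iterations exceeds $C\,m^2\ln(2m)\ln(2n)\ln\theta$. Here $C$ is an absolute constant fixed below. Outside Algorithm B, a trial needs only $O(m)$ pivots and perturbations and a constant number of Gaussian eliminations.

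*The case $\theta\ge32n\kappa$.* Suppose first that all rounds are regular and that the limit is not reached. By Lemma 8, each contraction preserves the set of dual optimal solutions. When $b=0$, every dual feasible solution is optimal, including $\tilde s$. When no equation remains, $c$ is the only dual solution. Hence $s$ is optimal for $\langle D\rangle$.

By complementary slackness, the feasible set of the second problem is the optimal set of $\langle P\rangle$. Since $c'>0$, this problem has an optimal solution, and $s'$ is dual optimal by the same argument.

The columns in $Z'$ are independent. Otherwise an elementary kernel vector $z$ supported on $Z'$ would satisfy $(c')^Tz=(s')^Tz=0$. But if $i$ is its first nonzero index, (F1) gives

$$\Big|\sum_{j>i}c'_jz_j\Big|\le\frac{\kappa}{\theta-1}\,\theta^{-i}|z_i|<|c'_iz_i|.$$

An optimal solution of the second problem is supported on $Z'$, so it equals the computed $x$. Thus the test succeeds.

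There are at most $2m$ calls of Algorithm B. By Lemma 7, an irregular round occurs with probability at most $4m\theta^{-2}\le\frac18$. The expected number of iterations made before the first irregular round, or in all if there is none, is $O(m^2\log m\log n\log\theta)$. For large enough $C$, Markov's inequality shows that this number exceeds the limit with probability at most $\frac18$. So the trial succeeds with probability at least $\frac34$.

*The case of unknown $\kappa$.* Start with $\theta=32n$ and square $\theta$ after each failed trial, which doubles the iteration limit. The first value that is at least $32n\kappa$ is at most $(32n\kappa)^2$. The trials up to that one therefore cost $O(m^2\log m\log n\log n\kappa)$ iterations in total. The $i$-th later trial has $2^i$ times the limit of that one, and is reached with probability at most $4^{-i}$. The series converges. Q.E.D.

**[Corollary 1]**

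(i) In the iteration bound of Theorem 1, $m$ may be replaced by $\min(m,n-m)$. After $O(m^2n^2+n^3)$ operations of preprocessing, $\kappa$ may be replaced by $\bar\chi^*$.

(ii) Assume the hypotheses of [14, Theorem 1], including an interior starting pair with primal-dual potential $O(\sqrt nL)$. Then a feasible pair with gap below $2^{-L}$ can be found in an expected

$$O\big(\min\{\sqrt nL,\ m^2\log m\log n\log n\kappa\}\big)$$

iterations, and never more than $O(\sqrt nL)$.

*Proof.* (i) If $A=(I,T)$, then $\langle D\rangle$ is a standard form problem in $s$ with matrix $(-T^T,I)$. This matrix has $n-m$ rows and the same $\kappa$.

By [4, Theorem 2.5], a column scaling with $\bar\chi\le n(\bar\chi^*)^3$ can be found in $O(m^2n^2+n^3)$ operations. Also $\kappa\le\bar\chi$, because $\bar\chi=\max_B\|A_B^{-1}A\|$ [4, Proposition 2.1].

(ii) Alternate our iterations with those of Tone's Algorithm A, and stop when either method finishes. Q.E.D.

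## 4. Concluding Remarks

### 4.1 On the step size

A predictor-step increases $t=1/\mu$ by $\hat\tau$, which has no a priori bound. Sampling is what lets the step be long. A set of constraints with small total weight is likely to be missed altogether, and then the sizes of their optimal slacks have no effect on (3.5). The truncation in (3.2) likewise keeps those sizes from limiting the step.

### 4.2 On the number of rounds

One factor $m$ in Theorem 1 comes from the contractions. If $b=0$, Algorithm C stops after one round. Hence a point of a feasible system $A^Ty\le c$, with arbitrary real $c$, is found in an expected $O(m\log m\log n\log n\kappa)$ iterations. For this we use only the first run of each trial, divide the iteration limit by $m$, and test dual feasibility.

### 4.3 On totally unimodular matrices

For these matrices $\kappa=1$, so Theorem 1 gives an expected $O(m^2\log m\log^2n)$ iterations for all real $b$ and $c$ with an optimal solution. In an uncapacitated network flow problem, $m$ is less than the number of nodes, and the number of arcs enters only through logarithms.

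### 4.4 On the scope of the bound

The theorem counts iterations. We make no claim of a best total running time or of a bound on bit complexity, and the constants in (3.1) were chosen only to simplify the proofs. We do not know whether the same count can be reached deterministically.

## Appendix

Multiplying $u_j$ by $1+z$ changes $w_j/p$ by $w_j\psi(z)$, where $\psi(z)=((1+z)^{-p}-1)/p$. This function is decreasing. For $z\ge-1/(2p)$ we have $(1+z)^p\ge\frac12$ and $(1+z)^2\ge\frac{49}{64}$, so $\psi''(z)\le4p$. Therefore

$$\psi(z)\le-z+2pz^2\qquad(z\ge-1/(2p)). \tag{A1}$$

### Appendix 1. (Proof of Lemma 2)

Put $\lambda=1/(2p)\le\frac18$. The determinant term changes by

$$-\tfrac12\ln(1+\sigma\lambda)\le\tfrac\lambda2\big(-\sigma+\tfrac18\big).$$

For $r_j\ne0$, the weight $w_j$ is multiplied by $(1+z_j)^{p/2}$, where $z_j=\sigma\lambda(v^Tr_j)^2/\|r_j\|^2$. Since $|pz_j/2|\le\frac14$,

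$$(1+z_j)^{p/2}\le \exp(pz_j/2)\le1+\tfrac p2\big(z_j+\tfrac14|z_j|\big).$$

Summing over $j$ gives

$$\Delta f\le\tfrac\lambda2\Big(-\sigma+\tfrac18+\big(\sigma+\tfrac14\big)v^TKv\Big).$$

The expression in the large parentheses is at most $-\frac14$ if $\sigma=1$, and at most $-\frac38$ if $\sigma=-1$. Q.E.D.

### Appendix 2. (Proof of Lemma 3)

The $j$-th term of $K$ has norm $w_j$. So $w_j\le2$ and $\|r_j\|^2\le2^{2/p}\le\frac32$, which gives $G\preceq\frac32K\preceq3I$.

The terms of $K$ with $\|r_j\|<\frac12$ have total norm at most $n2^{-p}\le\frac14$. The other terms therefore sum to at least $\frac14I$, and each appears in $G$ with a factor of at least $\frac14$. This proves (3.9).

Put $d=\beta g/\|g\|$ with $\beta=\zeta\sqrt\eta/(12p)$. The step multiplies $u_j$ by $1-r_j^Td$, and $|r_j^Td|\le1/(2p)$. It changes $(x^*)^Tu$ by $-(Qb)^Td$. By (A1),

$$\Delta f\le-g^Td+2p\,d^TGd\le-\beta\zeta\sqrt\eta+6p\beta^2=-\frac{\zeta^2\eta}{24p}.$$

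Q.E.D.

### Appendix 3. (Proof of Lemma 4)

By (3.6), $w(D)\le\eta$. For $\hat\tau=\infty$ this follows by letting $\tau\to\infty$. Put

$$G'=\sum_{j\notin D}w_jr_jr_j^T,\qquad g'=g+\sum_{j\in D}w_jr_j.$$

From (3.9),

$$G'\succeq\big(\tfrac1{16}-\tfrac32\eta\big)I\succeq\tfrac1{32}I,\qquad \|g'\|\le\zeta\sqrt\eta+\tfrac54\eta\le2\zeta\sqrt\eta.$$

Thus $h=(G')^{-1}g'$ exists and satisfies

$$h^TG'h\le128\zeta^2\eta,\qquad |r_j^Th|\le80\zeta\sqrt\eta\le\tfrac12. \tag{A2}$$

In particular, $\hat x_j\ge w_j/(2u_j)$ for $j\notin D$. Also

$$QA\hat x=\sum_{j\notin D}w_jr_j+G'h=Qb,$$

so $\hat x$ is feasible.

If $\hat\tau=\infty$, then $\hat s\ge0$ and $\hat x$ vanishes on the support of $\hat s$. The pair is therefore optimal.

Let $\hat\tau<\infty$, and put $\hat q_j=\hat\tau\hat s_j/u_j\ge-\varepsilon$ and $q_j=\hat\tau s_j^*/u_j\ge0$. The step multiplies $u_j$ by $1+\hat q_j>0$. Since $(\hat x-x^*)^T(\hat s-s^*)=0$ and $(x^*)^Ts^*=0$, the linear term of $f$ changes by

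$$\hat\tau(x^*)^T\hat s=\hat\tau\hat x^T\hat s-\hat\tau\hat x^Ts^*\le\sum_{j\notin D}w_j\hat q_j(1+r_j^Th)-\frac12\sum_{j\notin D}w_jq_j. \tag{A3}$$

For $j\in D$ we have $\psi(\hat q_j)\le\psi(\varepsilon)\le-\varepsilon/2$. By (A1), the last term of $f$ changes by at most

$$\sum_{j\notin D}w_j(-\hat q_j+2p\hat q_j^2)-\frac\varepsilon2\,w(D). \tag{A4}$$

The sums of $w_j\hat q_j$ cancel when (A3) and (A4) are added.

Outside $D$ we have $|\hat q_j|\le\varepsilon$, so (3.6) gives $\sum_{j\notin D}w_j\hat q_j^2\le\varepsilon^2\eta$. By (A2) and the Cauchy–Schwarz inequality,

$$\sum_{j\notin D}w_j\hat q_j\,r_j^Th\le12\zeta\varepsilon\eta.$$

Hence

$$\Delta f\le12\zeta\varepsilon\eta+2p\varepsilon^2\eta-\frac12\sum_jw_j\min(\varepsilon,q_j).$$

The first two terms sum to $14\zeta\varepsilon\eta\le2^{-14}\varepsilon\eta$. The last sum is at least $N(s^*,\hat\tau)/\varepsilon$. Q.E.D.

### Appendix 4. (Proof of Lemma 5)

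We use the following case of the matrix Chernoff bound [15, Theorem 1.1]. Let $X_j$ be independent positive semidefinite matrices of order $m$ and norm at most $R$. Let $\nu$ be the least eigenvalue of $\mathrm E\sum_jX_j$. Then the least eigenvalue of $\sum_jX_j$ is at most $\nu/2$ with probability at most $m\exp(-\nu/(8R))$.

Apply this to $\hat G=\sum_j\hat w_jr_jr_j^T$, whose mean is $G$. A term with $\pi_j<1$ has norm at most $R=3/(2k)$. A term with $\pi_j=1$ is deterministic and can be split into equal parts of norm at most $R$. Thus

$$\hat G\succeq\tfrac1{32}I \tag{A5}$$

fails with probability at most $m\exp(-k/192)\le\frac18$.

Put $\alpha=2^{-11}$ and

$$\tau_0=\sup\{\tau\ge0 : N(s^*,\tau)\le\alpha\varepsilon^2\eta\}.$$

This number is positive and does not depend on the sample. Let $D_0=\{j:\tau_0s_j^*>\varepsilon u_j\}$, read as the support of $s^*$ if $\tau_0=\infty$. Then $w(D_0)\le\alpha\eta$. So

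$$\hat w_j=0\quad\text{for all }j\in D_0 \tag{A6}$$

fails with probability at most $k\alpha\eta\le\frac18$.

*The case $\tau_0=\infty$.* Under (A6), $s^*$ gives the value zero in (3.5). Under (A5), the minimizer is unique. Hence $\hat s=s^*$ and $\hat\tau=\infty$ with probability at least $\frac34$.

*The case $\tau_0<\infty$.* By continuity, $N(s^*,\tau_0)=\alpha\varepsilon^2\eta$. Put $q_j=\tau_0s_j^*/u_j$. By Markov's inequality,

$$\sum_{j\notin D_0}\hat w_jq_j^2\le8\alpha\varepsilon^2\eta \tag{A7}$$

fails with probability at most $\frac18$. Suppose that (A5), (A6) and (A7) all hold, which has probability at least $\frac58$.

By (3.5), $\tau_0\hat s_j/u_j=q_j-r_j^Td$, where $d$ minimizes $\sum_j\hat w_j(q_j-r_j^Td)^2$. An orthogonal projection does not increase length, so

$$d^T\hat Gd\le\sum_j\hat w_jq_j^2\le8\alpha\varepsilon^2\eta,\qquad\text{and hence}\qquad \|d\|^2\le\varepsilon^2\eta/8.$$

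It follows that $|r_j^Td|\le\varepsilon$. Since $q\ge0$, this gives $\tau_0\hat s\ge-\varepsilon u$. Moreover, $\min(\varepsilon,|q_j-r_j^Td|)\le\min(\varepsilon,q_j)+|r_j^Td|$, so

$$N(\hat s,\tau_0)\le2N(s^*,\tau_0)+2d^TGd\le\big(2\alpha+\tfrac34\big)\varepsilon^2\eta\le\varepsilon^2\eta.$$

Therefore $\hat\tau\ge\tau_0$. The claim follows because $N(s^*,\tau)$ is nondecreasing in $\tau$. Q.E.D.

### Appendix 5. (Proof of Lemma 7)

The current $A$ contains an identity matrix. So the entries of $A$, and of every $A_B^{-1}$, have absolute value at most $\kappa$.

*Property (a).* With probability at least $1-m\exp(-\theta)$ we have $\|\xi\|_\infty\le\theta^{-3}$. In that event, adding $\xi$ to $\theta^{-3}e$ at the identity columns gives a vector $v$ as in (a). Since $b$ lies in the cone generated by the columns of $A$, so does $\tilde b$.

*Property (b).* Put $\bar c_j=c_j+\lambda^j$. For small enough $\lambda>0$, no elementary kernel vector is orthogonal to $\bar c$, and every basis that is dual feasible for $\bar c$ is dual feasible for $c$. Let $\mathcal B$ be the set of bases that are dual feasible for $\bar c$, and put $C_B=\{A_Bz:z\ge0\}$.

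Since $\bar c\ge c$, the dual problem for $\bar c$ is feasible. Hence the cones $C_B$, $B\in\mathcal B$, cover the cone generated by the columns of $A$.

Their interiors are disjoint. Indeed, suppose that a right-hand side lies in the interiors of $C_B$ and $C_{B'}$. By complementary slackness, the dual solution of $B'$ vanishes on $B\cup B'$. By the choice of $\bar c$, its zero set is independent. So $B=B'$.

The translates $C_B+\theta^{-8}A_Be$ lie in these interiors, and each of their points satisfies (b). The translation has $\ell_1$ length at most $\theta^{-8}m^2\kappa\le\theta^{-6}$. It therefore multiplies the density of $\tilde b$ by at least $\exp(-\theta^{-2})$. Summing over $\mathcal B$, we find that (b) holds with probability at least $\exp(-\theta^{-2})(1-m\exp(-\theta))$.

The round is thus irregular with probability at most $\theta^{-2}+2m\exp(-\theta)\le2\theta^{-2}$.

*The number of iterations.* In a regular round, $\|\tilde b\|_\infty\le2$. The basic solution in (b) is optimal for $A,\tilde b,c$, and its coordinates sum to at most $2m^2\kappa\le2\theta^2$. It extends to an optimal solution $x^*$ of (3.11) with $x_0^*\ge\theta^2$ and basis $B\cup\{0\}$.

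The determinant of this basis has absolute value $|\det A_B|$. This is at least $\theta^{-m}$, by Hadamard's inequality for $A_B^{-1}$. So

$$\underline f\ge-9m\ln\theta.$$

The columns of (3.11) have length at most $\theta$, so $\|r_j\|\le\frac12$ at the starting point. Also $(x^*)^Tu^0=1$. Hence

$$f(u^0,Q^0)\le2+(m+1)\ln(6\theta^3).$$

Neither bound involves $c$. Lemma 6 now gives the stated count.

Finally, $x_0^*>0$ forces the multiplier of the added equation to vanish in every dual optimal solution of (3.11). So $(\tilde x,\tilde s)$ is feasible and complementary for $A,\tilde b,c$. Q.E.D.

### Appendix 6. (Proof of Lemma 8)

This is a proximity argument of the kind used in [13] and [5].

By (a), $\|A\tilde x\|_\infty\ge1-2n\kappa\theta^{-3}\ge\frac12$. So some nonzero column has $\tilde x_j\ge1/(2n\kappa)\ge1/(2\theta)$.

Let $(x,s)$ be an optimal pair for $A,b,c$, and suppose that $s_j>0$ for an index with $\tilde x_j\ge1/(2\theta)$. Then $\tilde s_j=0$. Apply (F2) to $s-\tilde s$ in the row space of $A$ to obtain $h$ with $h_j=1$.

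If $h_i>0$, then $s_i>0$, so $x_i=0$. If $h_i<0$, then $\tilde s_i>0$, so $\tilde x_i=0$. Therefore $h^T\tilde x\ge\tilde x_j$ and $h^Tx\le0$.

Since $A(\tilde x-x-v)=0$, (F1) gives

$$\tilde x_j\le h^T(\tilde x-x)=h^Tv\le2n\kappa\theta^{-3}<\frac1{2\theta},$$

a contradiction. Q.E.D.
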